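# How Many Samples of a Spatially-Varying Delay Are Needed to Stabilize a First-Order PIDE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural operator that compensates a spatially-varying delay $\tau(s)$ in a transport PIDE reads the delay at finitely many points. We ask how many points stability requires. For bounded profiles whose delayed-time function $s-\tau(s)$ has slope in $[a,b]\subset(0,\infty)$, the answer is decided by $\Gamma=\|c\|_{L^1}\cos\phi_0$, where $c$ is the recirculation coefficient and $\tan\phi_0-\phi_0=\pi a/(b-a)$. If $\Gamma<1$, then $O((1-\Gamma)^{-2})$ samples determine a globally exponentially stabilizing full-state feedback, whatever the curvature of $\tau$, and a DeepONet can compute its gain. If $\Gamma>1$, no finite set of samples suffices for the whole class, either for linear time-invariant feedback with a measure kernel or for continuous nonlinear feedback of finitely many weighted averages of the state. If $\Gamma\ge1$ and $|\tau''|\le\kappa$, the number of samples has exact order $\kappa$ for linear feedback with a fixed, sufficiently large gain bound and a fixed small decay margin. For the benchmark $c=20(1-s)$ and the class $|\tau'|\le L$, the transition occurs at $L\approx0.1563$.

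**Index Terms:** First-order hyperbolic PIDE, spatially-varying delay, PDE backstepping, DeepONet, fundamental limitations.

## I. Introduction

The plant studied here is the partial integro-differential equation (PIDE)

$$
\begin{aligned}
\partial_t x(s,t)&=-\partial_s x(s,t)+\int_s^1 f(s,q)x(q,t)\,dq+c(s)\,x(1,t-\tau(s)),\\
x(0,t)&=U(t),
\end{aligned}\tag{1}
$$

for $s\in(0,1)$ and $t>0$. Zhang and Qi [2] stabilized it by backstepping when $\tau$ is known. Qi, Hu, Zhang and Krstic [1] replaced that feedback by a DeepONet, trained once for a class of profiles, and gave a semiglobal practical stability estimate.

The network sees only the values of $\tau$ on a grid. The backstepping kernel, however, contains $1/g'$, where $g(s)=s-\tau(s)$, and grid values do not determine $g'$. Accordingly, the constants in [1] involve a bound on $\tau''$. Is this bound only a by-product of approximating the backstepping law, or does stabilization itself require more samples as the curvature grows?

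We show that both cases occur and locate the boundary between them. For bounded profiles with $0<a\le g'\le b$, define $\phi_0\in(0,\pi/2)$, $\gamma$ and $\Gamma$ by

$$
\tan\phi_0-\phi_0=\frac{\pi a}{b-a},\qquad \gamma=\cos\phi_0,\qquad \Gamma=\gamma\|c\|_{L^1}.\tag{2}
$$

- If $\Gamma<1$, one grid serves all these profiles. An explicit full-state feedback computed from the grid values is globally exponentially stabilizing (Theorem 1).
- If $\Gamma>1$, every finite grid misses a smooth destabilizing profile. This holds for linear time-invariant feedback with a measure kernel (Theorem 2), and for continuous nonlinear feedback of finitely many weighted averages of the state (Theorem 4).
- If $\Gamma\ge1$ and $|\tau''|\le\kappa$, the least number of samples has exact order $\kappa$ for linear feedback with a fixed large gain bound and a fixed small decay margin (Theorem 3).

The threshold does not depend on $f$. For the class $|\tau'|\le L<1$ and $C=\|c\|_{L^1}>1$, the condition $\Gamma<1$ reads

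$$
L<L^*=\frac{\pi}{\pi+2\big(\sqrt{C^2-1}-\arccos(1/C)\big)}.\tag{3}
$$

The mechanism is interference. A signal that leaves the outlet and re-enters at $s$ returns after time $1-g(s)$. At a high frequency $\omega$, the returns from different points normally cancel. A ripple in $\tau$ of height $O(1/\omega)$ can bunch their phases, much as velocity modulation bunches electrons in a klystron [13]. The number $\gamma$ is the largest coherent fraction that the slope bounds allow.

The neural operator designs [1], [3], [4] give sufficient approximation accuracies, but no necessary number of samples. Paper [5] treats steeper profiles numerically by reinforcement learning. For reaction–diffusion plants, uniformly small spatial variations of an input delay preserve stability [6].

The closest results concern difference equations. The Hale–Silkowski criterion [7] characterizes their stability under small changes of the delays, and [8], [9] extend it to distributed delays. In the scalar case, stability under all small Borel perturbations is equivalent to the kernel having total variation below one [8]. That result has no slope constraint and no control input. Condition $\Gamma<1$ identifies the exact effect of a slope constraint, and reduces to $\|c\|_{L^1}<1$ in the limit $b/a\to\infty$. We also show that state feedback cannot improve it.

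Destabilization by small loop delays is treated in [10]. Our positive result borrows the idea of low-pass regularization from [11], [12], and applies it to the gain function. Our negative result uses a maximum-principle argument of the kind behind sensitivity trade-offs [14].

Section II presents the backstepping law and the sampling problem. Section III constructs a feedback from samples. Section IV proves the lower bounds. Section V treats the benchmark of [1], and Section VI concludes.

**Notation.** We write $h(s)=1-g(s)=1-s+\tau(s)$, $H=1+\bar\tau$ and $T=H+1$, where $\bar\tau$ bounds the delay. The norm of $L^2(0,T)$ is $\|\cdot\|$, and $\langle u,v\rangle=\int_0^Tuv$. The letter $M$ denotes constants that depend only on upper bounds for $\|c\|_{C^1}$, $\|f\|_{C^1}$, $1/a$, $b$ and $\bar\tau$. In particular, $M$ stays bounded as $\Gamma\to1$.

## II. Backstepping Control and Sampled Delay Profiles

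**Assumption 1.** The constants satisfy $0<a<b$ and $\bar\tau>\max\{|1-a|,|1-b|\}$. The delay belongs to

$$
\mathcal D_\infty=\{\tau:[0,1]\to[0,\bar\tau]\text{ Lipschitz}:\ a\le g'\le b\text{ a.e.}\}.
$$

For $\kappa<\infty$, let $\mathcal D_\kappa=\{\tau\in\mathcal D_\infty\cap C^2:\|\tau''\|_\infty\le\kappa\}$. The condition on $\bar\tau$ ensures that each admissible slope is attained by a positive affine profile.

**Assumption 2.** $c\in C^1[0,1]$, and $f$ is $C^1$ on $\{0\le s\le q\le1\}$.

Let $y(t)=x(1,t)$. We store its history in the state by setting $x(s,t)=y(t+1-s)$ for $1\le s\le T$. The delay state of [1] is then $u(s,r,t)=x(1+\tau(s)(1-r),t)$. Solutions are locally square integrable and are understood along characteristics: for $s\le1$,

$$
x(s,t)=y(t+1-s)-\int_s^1\Big[c(p)\,y(t+p-s-\tau(p))+\int_p^1f(p,q)\,x(q,t+p-s)\,dq\Big]dp.\tag{4}
$$

Put $Z(t)=y(t+1)$ and $z(s,t)=Z(t-s)$, so that $\partial_tz=-\partial_sz$.

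**Lemma 1.** For $\tau\in\mathcal D_\infty$ there is a kernel $R(s,r)$ with $|R|\le M$, vanishing unless $0\le s\le1$ and $0\le r\le H-s$, such that the solutions of (4) are exactly

$$
x(t)=(I-\mathcal R)z(t),\qquad (\mathcal Rz)(s)=\int_s^TR(s,q-s)z(q)\,dq.\tag{5}
$$

The operator $I-\mathcal R$ and its inverse have norm at most $M$. There is a function $w_\tau$, supported in $[0,H]$, with $|w_\tau|\le M$ and

$$
Z(t)=U(t)-\langle w_\tau,x(t)\rangle.\tag{6}
$$

The proof is in Appendix A. The feedback $U=\langle w_\tau,x\rangle$ gives the target condition $z(0,t)=0$. It is the backstepping law of [2], written for a single delay line.

For $\operatorname{Re}\lambda\ge-1$, define

$$
\xi_\tau(s,\lambda)=1-\int_0^HR(s,r)e^{-\lambda r}dr,\qquad \psi_\tau(s,\lambda)=e^{-\lambda s}\xi_\tau(s,\lambda).\tag{7}
$$

Thus $\xi_\tau=1$ for $s\ge1$. The signal $Z=e^{\lambda t}$ corresponds to the solution $x=e^{\lambda t}\psi_\tau$, and (6) gives

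$$
\langle w_\tau,\psi_\tau(\cdot,\lambda)\rangle=\xi_\tau(0,\lambda)-1.\tag{8}
$$

**Lemma 2.** For $\tau,\hat\tau\in\mathcal D_\infty$, $s\in[0,T]$ and $\operatorname{Re}\lambda\ge-1$, the function $\xi_\tau$ is Lipschitz in $s$, and

$$
|\xi_\tau|+|\partial_s\xi_\tau|\le M,\tag{9}
$$

$$
\Big|\xi_\tau(s,\lambda)-1+\int_{\min\{s,1\}}^1c(p)e^{-\lambda h(p)}dp\Big|\le\frac M{|\lambda|},\tag{10}
$$

$$
|\xi_\tau-\xi_{\hat\tau}|\le M|\lambda|\,\|\tau-\hat\tau\|_\infty.\tag{11}
$$

This is also proved in Appendix A. For the lower bounds we allow many more controllers than backstepping produces.

**Definition 1.** A *linear feedback* is a law

$$
U(t)=\int_{[0,T]\times[0,\infty)}x(q,t-\theta)\,k(dq,d\theta),\tag{12}
$$

where $k$ is a real measure with $\int e^\theta d|k|<\infty$ and no atom at $(0,0)$. For $G>1$, it belongs to $\mathcal C_G$ if

$$
\int e^\theta\,d|k|\le G,\qquad |k|\big(\{q+\theta\le1/G\}\big)\le\tfrac12.\tag{13}
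$$

Every linear feedback lies in some $\mathcal C_G$. The definition includes distributed gains, point sensors and past inputs. It also includes proper finite-dimensional compensators without an algebraic loop: divide their numerator and denominator by a power of $\lambda+2$.

The function $e^{\lambda t}\psi_\tau$ solves the closed loop exactly when

$$
\Delta(\lambda):=\xi_\tau(0,\lambda)-\int e^{-\lambda(q+\theta)}\xi_\tau(q,\lambda)\,k(dq,d\theta)\tag{14}
$$

vanishes. We call the zeros of $\Delta$ in $\operatorname{Re}\lambda>-1$ the *eigenvalues*.

**Definition 2.** The *sampling number* $N_G(\kappa)$ is the least size of a finite set $S\subset[0,1]$ with the following property. There is a map $\tau|_S\mapsto k\in\mathcal C_G$ such that, for every $\tau\in\mathcal D_\kappa$, the closed loop has no eigenvalue in $\operatorname{Re}\lambda>-1/G$. If no such set exists, $N_G(\kappa)=\infty$.

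No regularity is required of this map. Only the delay is sampled, and the controller may use the whole state.

## III. Stabilization from Samples of the Delay with DeepONet

The constant $\Gamma$ enters through the following bound.

**Lemma 3 (Bunching inequality).** Let $\operatorname{Re}\lambda=-\alpha$ with $0<\alpha\le1$. Then

$$
|\xi_\tau(0,\lambda)-1|\le\Gamma e^{\alpha H}+\frac M{|\lambda|}\qquad(\tau\in\mathcal D_\infty),\tag{15}
$$

$$
|\xi_\tau(0,\lambda)-1|\le\frac{M(1+\kappa)}{|\lambda|}\qquad(\tau\in\mathcal D_\kappa).\tag{16}
$$

*Proof.* By (10), it suffices to estimate $J=\int_0^1ce^{-\lambda h}ds$. For (16), write $ce^{-\lambda h}=\frac{c}{\lambda g'}\frac d{ds}e^{-\lambda h}$ and integrate by parts.

For (15), let $\lambda=-\alpha+i\omega$. Since $|J|\le M$, we may assume $|\omega|\ge1$. Let $\rho_0$ be the $2\pi$-periodic function equal to $1/a$ for $|\phi|<\phi_0$ and to $1/b$ for $\phi_0\le|\phi|\le\pi$. By (2),

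$$
\int_{-\pi}^{\pi}(\cos\phi-\gamma)\rho_0\,d\phi=2\Big(\frac1a-\frac1b\Big)(\sin\phi_0-\phi_0\cos\phi_0)-\frac{2\pi\cos\phi_0}{b}=0.\tag{17}
$$

The integrand is continuous, so it has a periodic $C^1$ primitive $Q$ with $|Q|\le M$. We have $g'\rho_0(\phi)\ge1$ when $\cos\phi>\gamma$, and $g'\rho_0(\phi)\le1$ when $\cos\phi<\gamma$. Hence, for every real $\vartheta$ and almost every $s$,

$$
\cos(\omega h+\vartheta)-\gamma\le g'\,Q'(\omega h+\vartheta)=-\frac1\omega\frac d{ds}Q(\omega h+\vartheta).
$$

Let $c_\pm$ be the positive and negative parts of $c$. Multiply this inequality by $c_+e^{\alpha h}$, multiply its version with $\vartheta+\pi$ by $c_-e^{\alpha h}$, and add. Both weights have Lipschitz norm at most $M$, so integration by parts gives

$$
\operatorname{Re}(e^{-i\vartheta}J)\le\gamma\int_0^1|c|e^{\alpha h}ds+\frac M{|\omega|}.
$$

Taking $\vartheta=\arg J$ proves (15). ∎

**Lemma 4.** Let $U=\langle w,x\rangle$ with $w\in L^\infty(0,T)$. Suppose that $|1-\Delta|\le\mu<1$ on the line $\operatorname{Re}\lambda=-\alpha$, where $0<\alpha\le1$. Then each $x(0)\in L^2(0,T)$ gives a unique solution, and

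$$
\|x(t)\|\le M(1-\mu)^{-1/2}e^{-\alpha t}\|x(0)\|.
$$

*Proof.* Put $\Lambda=(I-\mathcal R^*)(w-w_\tau)$, a bounded function. By (5) and (6), the closed loop is equivalent to

$$
Z(t)=\int_0^T\Lambda(q)Z(t-q)\,dq\quad(t>0),\qquad Z(-q)=z(q,0)\quad(0<q<T).
$$

This Volterra equation has a unique locally square integrable solution. By (8) and (14), the Laplace transform of $\Lambda$ is $\langle w-w_\tau,\psi_\tau\rangle=1-\Delta$.

Fix $t_1>0$ and let $E=\int_0^{t_1}e^{2\alpha t}Z^2dt$. Plancherel's theorem, applied to $e^{\alpha t}Z$ restricted to $(-T,t_1)$, gives $E\le\mu^2(E+\|z(0)\|^2)$. Therefore

$$
\int_{-T}^\infty e^{2\alpha t}Z^2dt\le\frac{\|z(0)\|^2}{1-\mu^2}.
$$

Restrict the integral to $(t-T,t)$ and use the norm bounds of Lemma 1. ∎

We now define the feedback. Let $\hat\tau\in\mathcal D_\infty$ be the piecewise linear interpolant of the samples $\tau(j/m)$, $j=0,\dots,m$. For $\nu\ge2$, smooth its backstepping gain:

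$$
\hat w(q)=\int_0^q\nu e^{-\nu(q-r)}w_{\hat\tau}(r)\,dr,\qquad0\le q\le T.\tag{18}
$$

Then $|\hat w|\le M$, independently of $m$ and $\nu$.

**Theorem 1 (Global exponential stability from samples).** Under Assumptions 1 and 2, there is a constant $M_0$, with the same dependence as $M$, such that the feedback $U=\langle w,x\rangle$ has the following properties.

(i) Let $\Gamma<1$, $m\ge M_0(1-\Gamma)^{-2}$ and $\nu=\sqrt m$. If $\tau\in\mathcal D_\infty$ and $\|w-\hat w\|_\infty\le(1-\Gamma)/M_0$, then

$$
\|x(t)\|\le M_0(1-\Gamma)^{-1/2}e^{-(1-\Gamma)t/(2H)}\|x(0)\|.
$$

(ii) Let $\Gamma$ be arbitrary, $\kappa<\infty$, $m\ge M_0(1+\kappa)$ and $\nu=m$. If $\tau\in\mathcal D_\kappa$ and $\|w-\hat w\|_\infty\le1/M_0$, then $\|x(t)\|\le M_0e^{-t}\|x(0)\|$.

In either case, one DeepONet with the $m+1$ samples as input can produce such a gain $w$ for every profile in the class.

*Proof.* Let $\operatorname{Re}\lambda=-\alpha\in[-1,0)$ and $\epsilon=\|\tau-\hat\tau\|_\infty$. We suppress the argument $\lambda$. Since $\nu\ge2$,

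$$
\operatorname{Re}(\nu+\lambda)\ge\nu/2,\qquad|\lambda|\le|\nu+\lambda|.\tag{19}
$$

By Fubini's theorem,

$$
\langle\hat w,\psi_\tau\rangle=\int_0^Hw_{\hat\tau}(q)\,e^{-\lambda q}\int_0^{T-q}\nu e^{-(\nu+\lambda)r}\xi_\tau(q+r)\,dr\,dq.
$$

In the inner integral, replace $\xi_\tau(q+r)$ by $\xi_\tau(q)$, and replace the upper limit $T-q\ge1$ by $\infty$. By (9) and (19), each step costs at most $M/\nu$. Thus

$$
\Big|\langle\hat w,\psi_\tau\rangle-\frac\nu{\nu+\lambda}\langle w_{\hat\tau},\psi_\tau\rangle\Big|\le\frac M\nu.
$$

Identity (8) for $\hat\tau$ and estimate (11) give

$$
|\langle w_{\hat\tau},\psi_\tau\rangle-(\xi_\tau(0)-1)|\le M|\lambda|\epsilon.\tag{20}
$$

Since $1-\Delta=\langle w,\psi_\tau\rangle-(\xi_\tau(0)-1)$, we obtain

$$
|1-\Delta|\le\frac{|\lambda|}{|\nu+\lambda|}\,|\xi_\tau(0)-1|+M\Big(\frac1\nu+\nu\epsilon+\|w-\hat w\|_\infty\Big).\tag{21}
$$

**Case (i).** Here $\epsilon\le(b-a)/m$. Take $\alpha=(1-\Gamma)/(2H)$. Then $\Gamma e^{\alpha H}\le2\Gamma/(1+\Gamma)\le(1+\Gamma)/2$. From (15), (19) and (21),

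$$
|1-\Delta|\le\frac{1+\Gamma}2+M\big(m^{-1/2}+\|w-\hat w\|_\infty\big)\le\frac{3+\Gamma}4
$$

if $M_0$ is large. Lemma 4 applies.

**Case (ii).** Here $\epsilon\le\kappa/(8m^2)$. Take $\alpha=1$. From (16), (19) and (21),

$$
|1-\Delta|\le M\Big(\frac{1+\kappa}m+\|w-\hat w\|_\infty\Big)\le\frac12
$$

if $M_0$ is large. Lemma 4 applies again.

**Approximation by a DeepONet.** Fix $m$ and $\nu$. The sample vectors $\boldsymbol\tau$ of profiles in $\mathcal D_\infty$ form a compact polytope. Suppose $\boldsymbol\tau_n\to\boldsymbol\tau$, so that $\hat\tau_n\to\hat\tau$ uniformly. By (8) and (11),

$$
\langle w_{\hat\tau_n}-w_{\hat\tau},\psi_{\hat\tau}(\cdot,i\omega)\rangle\to0\quad\text{for every real }\omega.
$$

The functions $\psi_{\hat\tau}(\cdot,i\omega)$ are the images of the exponentials under an invertible operator, so their span is dense. Hence the bounded sequence $w_{\hat\tau_n}$ converges weakly to $w_{\hat\tau}$. The smoothed gains (18) then converge pointwise. They share a Lipschitz constant, so they converge uniformly.

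Thus $(\boldsymbol\tau,q)\mapsto\hat w(q)$ is continuous on a compact set. By the Stone–Weierstrass theorem, it is a uniform limit of finite sums $\sum_jb_j(\boldsymbol\tau)t_j(q)$ with continuous factors. Networks with a continuous nonpolynomial activation approximate each factor uniformly [16]. The result is a DeepONet [15] of any prescribed accuracy. ∎

**Remark 1.** In case (i), $\hat w$ need not be close in norm to the true gain $w_\tau$. The feedback compensates the low frequencies, and Lemma 3 shows that the remaining loop gain is below one.

## IV. Instability Hidden between the Samples

We first construct ripples that approach equality in Lemma 3. The next two lemmas are proved in Appendix B.

**Lemma 5.** For each $\gamma_1\in(0,\gamma)$ there are $v\in(a,b)$ and a smooth, odd, $2\pi$-periodic function $\Pi$ with $a<v(1+\Pi')<b$ such that

$$
\beta(\eta)=\frac1{2\pi}\int_{-\pi}^\pi e^{-i(r+\eta\Pi(r))}dr,\qquad0\le\eta\le1,
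$$

is real and continuous, with $\beta(0)=0$ and $\beta(1)\ge\gamma_1$.

Given $v$ and $\Pi$, put

$$
\tau_0(s)=\frac{\bar\tau}2+(1-v)\Big(s-\frac12\Big),\qquad h_0=1-s+\tau_0,\qquad K_0=b^2\|\Pi''\|_\infty+1.\tag{22}
$$

By Assumption 1, $0<\tau_0<\bar\tau$ and $\tau_0\in\mathcal D_0$.

**Lemma 6.** Let $S_n\subset[0,1]$ be finite sets, and let $\omega_n/(1+|S_n|)\to\infty$. For every $\eta\in[0,1]$ and real $\vartheta\in C^\infty[0,1]$, there are smooth profiles $\tau_n$ with the following properties.

1. $\tau_n=\tau_0$ near $S_n$, and $\|\tau_n-\tau_0\|_\infty\le\|\Pi\|_\infty/\omega_n$.
2. For large $n$, $\tau_n$ is positive and belongs to $\mathcal D_{K_0\omega_n}$.
3. With $h_n=1-s+\tau_n$, we have $e^{-i\omega_nh_n}\to\beta(\eta)e^{i\vartheta}$ weakly-\* in $L^\infty(0,1)$.

**Theorem 2 (A destabilizing profile for every linear feedback).** Let Assumptions 1 and 2 hold, with $\Gamma\ge1$, and let $-1<\sigma<(\ln\Gamma)/H$. There is an affine profile $\tau_0\in\mathcal D_0$, and for each $G>1$ a constant $K$, with the following property. For every finite set $S$, every $k\in\mathcal C_G$ and every finite $\kappa\ge K(1+|S|)$, some smooth positive $\tau\in\mathcal D_\kappa$ satisfies

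$$
\tau=\tau_0\text{ near }S,\qquad\|\tau-\tau_0\|_\infty\le K/\kappa,
$$

and gives the closed loop an eigenvalue with real part greater than $\sigma$. If $\Gamma>1$, one can take $\sigma>0$.

*Proof.* Fix $\sigma_1\in(\sigma,(\ln\Gamma)/H)$. Any function $h_0$ with $1-s\le h_0\le H$ satisfies

$$
\gamma\int_0^1|c|e^{-\sigma_1h_0}ds\ge
\begin{cases}
\Gamma e^{-\sigma_1H},&\sigma_1\ge0,\\[2pt]
\gamma\int_0^1|c|e^{|\sigma_1|(1-s)}ds,&\sigma_1<0.
\end{cases}
$$

In each case the right side exceeds one. We can therefore choose $\gamma_1<\gamma$ so that the profile (22) obtained from Lemma 5 satisfies

$$
\gamma_1\int_0^1|c|e^{-\sigma_1h_0}ds>1.\tag{23}
$$

Fix $G$, and suppose that the conclusion fails for $K=n$, for every $n$. Let $S_n$, $k_n$ and $\kappa_n\ge n(1+|S_n|)$ be counterexamples. Put $\omega_n=\kappa_n/K_0$.

**Step 1: The high-frequency limit of the controllers.** For $0\le p\le T$ and $\operatorname{Re}\lambda>-1$, define

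$$
A_n(p,\lambda)=1-\int_{\{q\le p\}}e^{-(\lambda+i\omega_n)(q+\theta)}\,k_n(dq,d\theta).
$$

By (13), its modulus and its variation in $p$ are at most $1+e^TG$. By Helly's theorem, the functions $A_n(\cdot,\lambda)$ lie in one compact subset of $L^1(0,1)$. They depend holomorphically and boundedly on $\lambda$, so they are locally equicontinuous in $\lambda$.

By the Arzelà–Ascoli theorem, along a subsequence,

$$
A_n(\cdot,\lambda)\to A(\cdot,\lambda)\ \text{ in }L^1(0,1),\qquad A_n(T,\lambda)\to B(\lambda),
$$

locally uniformly in $\lambda$. The limits are holomorphic in $\lambda$ and bounded by $1+e^TG$. For $\operatorname{Re}\lambda\ge0$ and almost every $p$, (13) also gives

$$
|B(\lambda)|\ge\tfrac12-Ge^{-\operatorname{Re}\lambda/G},\qquad|A(p,\lambda)-B(\lambda)|\le Ge^{-p\operatorname{Re}\lambda}.\tag{24}
$$

The second estimate expresses causality: a correction made at the inlet needs time $p$ to reach the point $p$.

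**Step 2: A frequency at which the feedback does not help.** We claim that some $\lambda_0$ with $\operatorname{Re}\lambda_0\ge\sigma_1$ satisfies

$$
|B(\lambda_0)|\le\gamma_1\int_0^1\big|c(p)e^{-\lambda_0h_0(p)}A(p,\lambda_0)\big|\,dp.\tag{25}
$$

Otherwise $B$ has no zero in this closed half-plane, and

$$
F(\lambda)=\frac{\gamma_1}{B(\lambda)}\int_0^1|c(p)|e^{-\sigma_1h_0(p)}A(p,\lambda)\,dp
$$

is holomorphic there, with $|F(\lambda)|\le e^{H(\operatorname{Re}\lambda-\sigma_1)}$. By (24), as $\operatorname{Re}\lambda\to\infty$, the function $F$ tends to the left side of (23), uniformly in $\operatorname{Im}\lambda$.

Thus $F$ is bounded on the half-plane, and $|F|\le1$ on its boundary. The Phragmén–Lindelöf principle gives $|F|\le1$ throughout. This contradicts (23) and proves the claim.

**Step 3: Choice of the ripple.** Consider

$$
D(\lambda)=B(\lambda)-\beta(\eta)\int_0^1e^{i\vartheta(p)}c(p)e^{-\lambda h_0(p)}A(p,\lambda)\,dp.
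$$

Choose a bounded measurable phase $\vartheta$ so that, at $\lambda_0$, the integrand has the argument of $B(\lambda_0)$. If $B(\lambda_0)=0$, any phase will do. By (25) and the intermediate value theorem, some $\eta\in[0,1]$ gives $D(\lambda_0)=0$.

The function $D$ is not identically zero, since $\liminf|D(\lambda)|\ge1/2$ as $\operatorname{Re}\lambda\to\infty$. Approximating $\vartheta$ in $L^1$ by a smooth function changes $D$ uniformly by an arbitrarily small amount. By Hurwitz's theorem, we can therefore fix a smooth $\vartheta$ for which $D\not\equiv0$ and $D$ has a zero in $\operatorname{Re}\lambda>\sigma$.

**Step 4: Return to the closed loop.** Take $\tau_n$ from Lemma 6, and let $\Delta_n$ be the function (14) for $(\tau_n,k_n)$. Insert (10) into (14) and exchange the integrals:

$$
\Delta_n(\lambda+i\omega_n)=A_n(T,\lambda)-\int_0^1c\,e^{-\lambda h_n}\,e^{-i\omega_nh_n}A_n(p,\lambda)\,dp+O\Big(\frac{G}{|\lambda+i\omega_n|}\Big).\tag{26}
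$$

For fixed $\lambda$, the factor $ce^{-\lambda h_n}A_n$ converges in $L^1$, while $e^{-i\omega_nh_n}$ converges weakly-\*. Hence $\Delta_n(\lambda+i\omega_n)\to D(\lambda)$. These functions are uniformly bounded and holomorphic, so the convergence is locally uniform.

By Hurwitz's theorem, $\Delta_n$ has a zero in $\operatorname{Re}\lambda>\sigma$ for large $n$. For such $n$, the profile $\tau_n$ is positive, lies in $\mathcal D_{\kappa_n}$, equals $\tau_0$ near $S_n$, and satisfies

$$
\|\tau_n-\tau_0\|_\infty\le K_0\|\Pi\|_\infty/\kappa_n\le n/\kappa_n.
$$

This contradicts the choice of the counterexamples. ∎

Theorems 1 and 2 together give the main result.

**Theorem 3 (The sampling threshold).** Let Assumptions 1 and 2 hold. For every sufficiently large $G$:

(i) If $\Gamma<1$, then $N_G(\kappa)\le M(1-\Gamma)^{-2}$ for all $\kappa\in[0,\infty]$.

(ii) If $\Gamma\ge1$, then $N_G(\infty)=\infty$, and there is a constant $K$, independent of $\kappa$, such that

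$$
\frac\kappa K-1\le N_G(\kappa)\le M(1+\kappa)\qquad(0\le\kappa<\infty).
$$

*Proof.* The gains (18) are bounded by $M$, so they define feedbacks in $\mathcal C_G$ once $G$ is large. For large $G$, the decay rates in Theorem 1 also exceed $1/G$. Applied to the real and imaginary parts of $e^{\lambda t}\psi_\tau$, its estimates exclude eigenvalues in $\operatorname{Re}\lambda>-1/G$. This proves both upper bounds.

Now let $\Gamma\ge1$ and $\kappa<\infty$, and let $S$ be as in Definition 2. Apply Theorem 2 with $\sigma=-1/G$ to the feedback assigned to $\tau_0|_S$. If $\kappa\ge K(1+|S|)$, the resulting profile receives that same feedback and violates Definition 2. Thus $|S|>\kappa/K-1$. Finally, $N_G(\infty)\ge N_G(\kappa)$ for every $\kappa$. ∎

**Remark 2.** The common gain bound $G$ is needed only for the linear growth in $\kappa$. On $\mathcal D_\infty$ with $\Gamma>1$, every rule that assigns linear feedbacks to finitely many samples fails, because the feedback assigned to $\tau_0$ lies in some $\mathcal C_G$. Since $\tau=\tau_0$ near $S$, it does not help to read derivatives at the sample points or to choose the points sequentially.

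The DeepONet feedback of Theorem 1 uses finitely many weighted averages of the state. Above the threshold, no continuous nonlinear use of such averages achieves even practical stability uniformly over the class.

**Theorem 4 (Nonlinear feedback).** Let Assumptions 1 and 2 hold, with $\Gamma>1$. Let $S$ be finite, let $\varphi_1,\dots,\varphi_d\in L^2(0,T)$, and let

$$
U(t)=\mathcal N\big(\tau|_S;\langle\varphi_1,x(t)\rangle,\dots,\langle\varphi_d,x(t)\rangle\big),
$$

where $\mathcal N$ is continuous in its last $d$ arguments. For any $0<r_0<r_1$, there are a smooth positive $\tau\in\mathcal D_\infty$ and an initial state with $\|x(0)\|\le r_0$ from which no solution satisfies $\|x(t)\|\le r_1$ for all $t\ge0$.

*Proof.* Apply Lemma 5 so that $\beta(1)\|c\|_{L^1}>1$. Then $1-\beta(1)\int_0^1|c|e^{-\lambda h_0}$ has a simple positive zero. Choose a smooth $\vartheta$ with $ce^{i\vartheta}$ so close to $|c|$ in $L^1$ that

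$$
D(\lambda)=1-\beta(1)\int_0^1ce^{i\vartheta}e^{-\lambda h_0}ds
$$

has a simple zero $\lambda_*$ with positive real part.

Take $\tau_n$ from Lemma 6 with $S_n=S$, $\omega_n=n$ and $\eta=1$. Let $P_n(\lambda)=\xi_{\tau_n}(0,\lambda)$. By (26) with $k_n=0$, we have $P_n(\cdot+in)\to D$ locally uniformly. Thus $P_n$ has zeros $\lambda_n=\lambda_*+in+o(1)$, and $P_n'(\lambda_n)\to D'(\lambda_*)\ne0$.

Start from $x_n(0)=\varepsilon\operatorname{Re}\psi_{\tau_n}(\cdot,\lambda_n)$. By (9), one $\varepsilon>0$ gives $\|x_n(0)\|\le r_0$ for all $n$. Suppose that, for all large $n$, a solution stays in the ball of radius $r_1$. By Lemma 1, the signals $Z_n$ are then uniformly bounded in $L^2$ on intervals of length $T$.

The function $\tilde Z_n=Z_n-\varepsilon\operatorname{Re}e^{\lambda_nt}$ vanishes for $t<0$. Since $P_n(\lambda_n)=0$, formula (5) at $s=0$ gives $U_n=\tilde Z_n-R_n(0,\cdot)*\tilde Z_n$. Writing $\mathcal L$ for the Laplace transform, we get

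$$
\mathcal LU_n(\lambda)=P_n(\lambda)\Big[\mathcal LZ_n(\lambda)-\frac{\varepsilon/2}{\lambda-\lambda_n}-\frac{\varepsilon/2}{\lambda-\bar\lambda_n}\Big].
$$

Both transforms are holomorphic in $\operatorname{Re}\lambda>0$. Letting $\lambda\to\lambda_n$ yields

$$
\mathcal LU_n(\lambda_n)=-\frac\varepsilon2P_n'(\lambda_n)\longrightarrow-\frac\varepsilon2D'(\lambda_*)\ne0.\tag{27}
$$

We show that the left side tends to zero. For $\varphi\in L^2(0,T)$, let $\tilde\varphi_n=(I-\mathcal R_n^*)\varphi$, extended by zero. Then

$$
\langle\varphi,x_n(t)\rangle=\int\tilde\varphi_n(q)Z_n(t-q)\,dq.
$$

The Fourier transform of $\tilde\varphi_n$ is $\langle\varphi,\psi_{\tau_n}(\cdot,i\omega)\rangle$. If $\varphi\in C^1$, integration by parts and (9) bound it by a constant times $(1+|\omega|)^{-1}$, uniformly in $n$. By Plancherel's theorem,

$$
\sup_n\|\tilde\varphi_n(\cdot+\delta)-\tilde\varphi_n\|_{L^2(\mathbb R)}\to0\qquad(\delta\to0).
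$$

This extends to every $\varphi\in L^2$ by density.

The measurements, and hence the inputs $U_n$, are therefore uniformly bounded and equicontinuous. By the Arzelà–Ascoli theorem, the functions $e^{-(\lambda_n-in)t}U_n(t)$ form a precompact subset of $L^1(0,\infty)$. The Riemann–Lebesgue lemma holds uniformly on such sets. Hence $\mathcal LU_n(\lambda_n)\to0$, contradicting (27). ∎

## V. A Numerical Example

The experiments in [1] use $c(s)=20(1-s)$ and the grid $s_j=j/20$. Here $\|c\|_{L^1}=10$, so (3) gives

$$
L^*=\frac{\pi}{\pi+2(\sqrt{99}-\arccos0.1)}\approx0.1563.
$$

Backstepping with an exactly known profile works throughout the class $|\tau'|\le L$ for every $L<1$. Sampling thus imposes a much stronger restriction.

A sinusoid already shows the instability. Let $\omega_n=20\pi n$ and

$$
\tau_n(s)=3+\frac{\sin\omega_ns}{2\omega_n}.
$$

These profiles satisfy $|\tau_n'|\le1/2$, tend uniformly to $3$, and equal $3$ at all 21 grid points. Apply any fixed bounded gain $w$, for instance the exact backstepping gain for $\tau\equiv3$.

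In (26), $A_n\to1$ by the Riemann–Lebesgue lemma. Moreover, $e^{-i\omega_nh_n}=e^{i(\omega_ns-\frac12\sin\omega_ns)}$ converges weakly-\* to the Bessel value $J_1(1/2)>0.242$. For any $f$ as in Assumption 2, it follows that

$$
\Delta_n(\lambda+i\omega_n)\to1-J_1(\tfrac12)\int_0^120(1-s)e^{-\lambda(4-s)}ds.
$$

The limit has a real zero larger than $(\ln2.42)/4>0.22$. So for all large $n$ the closed loop has a solution growing faster than $e^{0.22t}$, although the nominal backstepping loop settles in finite time.

**Remark 3.** The network in [1] reads $x$ and $u$ at grid points. The values $u(s_i,r_j,t)$ are values of $x$ at positions determined by $\tau(s_i)$. Suppose such a network vanishes and is differentiable at the zero state, and the coefficient of $x(0,t)$ in its linearization is not one. Solving for $U$ then gives a feedback (12), so Theorem 2 applies to the linearized loop. This does not conflict with the simulations in [1], whose delay profiles are drawn from two-parameter families.

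## VI. Conclusion

For the PIDE (1) with bounded delay and $0<a\le g'\le b$, the number $\Gamma$ in (2) decides whether the curvature of the delay affects how finely it must be sampled. For $\Gamma<1$, a fixed grid and a smoothed backstepping gain give global exponential stability. For $\Gamma\ge1$, linear feedback with a fixed gain bound and decay margin needs a number of samples proportional to the curvature bound.

We have not determined whether the exponent in $(1-\Gamma)^{-2}$ is optimal, or whether gains growing with $\kappa$ can reduce the linear count. Adaptive controllers and the nonlinear behavior of networks with point sensors are outside our lower bounds.

## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The function $h$ is decreasing and bi-Lipschitz, with $0\le h(s)\le H-s$. For $0\le s\le1$, put

$$
R_0(s,r)=\mathbf 1_{[h(1),h(s)]}(r)\,\frac{c}{g'}\big(h^{-1}(r)\big)+\mathbf 1_{[0,1-s]}(r)\int_s^{1-r}f(p,p+r)\,dp.
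$$

Substitute (5) into (4), and change variables by $r=h(p)$ in the term containing $c$. This shows that (5) solves (4) provided that

$$
R(s,r)=R_0(s,r)-\int_s^1\!\!\int_p^1f(p,q)\,R(q,r-q+p)\,dq\,dp.
$$

The $n$th term of the Neumann series for this equation is bounded by

$$
\Big(\frac{\|c\|_\infty}a+\|f\|_\infty\Big)\frac{\|f\|_\infty^n(1-s)^n}{n!}.
$$

Each term vanishes outside $0\le r\le H-s$, because $0\le r-q+p\le H-q$ implies $0\le r\le H-p$. The sum is the required kernel.

For uniqueness, let $\tilde x$ be the difference of two solutions of (4) with the same $y$. For any $t_1>0$, the function $N(s)=\|\tilde x(s,\cdot)\|_{L^2(0,t_1+s)}$ satisfies $N(s)\le\|f\|_\infty\int_s^1N$. Hence $N=0$.

The operators $\mathcal R$ and $\mathcal R^*$ are Volterra operators with bounded kernels. So $I-\mathcal R$ and $I-\mathcal R^*$ have inverses bounded by $M$ on both $L^2$ and $L^\infty$. Define $w_\tau=-(I-\mathcal R^*)^{-1}R(0,\cdot)$. The identity $w_\tau=\mathcal R^*w_\tau-R(0,\cdot)$ shows that $w_\tau$ vanishes beyond $H$. Finally, (5) at $s=0$ reads

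$$
U=Z-\langle R(0,\cdot),z\rangle=Z+\langle w_\tau,x\rangle.\qquad∎
$$

*Proof of Lemma 2.* The bound on $\xi_\tau$ follows from (7). Inserting $x=e^{\lambda t}\psi_\tau$ into (4) gives, for $s\le1$,

$$
\xi_\tau(s)=1-\int_s^1ce^{-\lambda h}dp-\int_s^1\xi_\tau(q)\int_s^qf(p,q)e^{-\lambda(q-p)}dp\,dq.
$$

Differentiation in $s$ gives (9). One integration by parts bounds the inner integral by $M/|\lambda|$, which gives (10).

For (11), subtract the equations for $\tau$ and $\hat\tau$. Their forcing terms differ by at most $M|\lambda|\|\tau-\hat\tau\|_\infty$, and the inner integral is bounded by $M$. Gronwall's inequality completes the proof. ∎

## Appendix B. Proofs of Lemmas 5 and 6

*Proof of Lemma 5.* All integrals without limits are over $(-\pi,\pi)$. By (17), $\int\rho_0\cos\phi=\gamma\int\rho_0$. Approximate $\rho_0$ in $L^1$ by a smooth, even, periodic function $\rho$ with $1/b<\rho<1/a$, closely enough that $\int\rho\cos\phi\ge\gamma_1\int\rho$. Put $v=2\pi/\int\rho$, which lies in $(a,b)$.

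The map $\phi\mapsto r=v\int_0^\phi\rho$ is an odd diffeomorphism of $\mathbb R$ that commutes with translation by $2\pi$. Its inverse is therefore $\phi=r+\Pi(r)$, with $\Pi$ smooth, odd and periodic. Moreover, $v(1+\Pi')=1/\rho(\phi)\in(a,b)$.

Oddness makes $\beta$ real. Continuity and $\beta(0)=0$ are immediate. Changing variables from $r$ to $\phi$ gives $\beta(1)=\int\rho\cos\phi\big/\int\rho\ge\gamma_1$. ∎

*Proof of Lemma 6.* Let $\ell_n=(\omega_n(1+|S_n|))^{-1/2}$. Then $\omega_n\ell_n\to\infty$ and $|S_n|\ell_n\to0$.

Mollify, at scale $\ell_n$, the indicator of the set of real points at distance more than $2\ell_n$ from $S_n$. The resulting function $\chi_n$ takes values in $[0,1]$ and vanishes near $S_n$. It equals one outside a set of measure at most $6|S_n|\ell_n$. Its derivatives satisfy $\chi_n'=O(\ell_n^{-1})$ and $\chi_n''=O(\ell_n^{-2})$. Define

$$
\tau_n=\tau_0+\frac{\eta\chi_n}{\omega_n}\,\Pi(\omega_nh_0+\vartheta).
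$$

Property 1 is immediate. Since $h_0'=-v$, we have, uniformly in $s$,

$$
1-\tau_n'=v\big(1+\eta\chi_n\Pi'(\omega_nh_0+\vartheta)\big)+o(1),\qquad|\tau_n''|\le v^2\|\Pi''\|_\infty\,\omega_n+o(\omega_n).
$$

The leading term in the first formula is a convex combination of $v$ and $v(1+\Pi')$. It therefore lies in a fixed compact subset of $(a,b)$. Together with $0<\tau_0<\bar\tau$, this proves property 2.

Where $\chi_n=1$,

$$
e^{-i\omega_nh_n}=e^{i\vartheta}\,W(\omega_nh_0+\vartheta),\qquad W(r)=e^{-i(r+\eta\Pi(r))}.
$$

The smooth periodic function $W$ has an absolutely convergent Fourier series with constant term $\beta(\eta)$. Since $h_0$ is affine and nonconstant, every other term tends weakly-\* to zero by the Riemann–Lebesgue lemma. The set where $\chi_n\ne1$ has measure tending to zero. This proves property 3. ∎
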